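\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\Sym}{{\rm Sym}\,}
\newcommand{\tw}{\hat w}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{The Excess Variance of the Szapudi--Szalay $N$-point Estimators
in Correlated Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the variance of the $N$-point estimators of Szapudi and
Szalay can be reduced when the points are correlated. The processes
considered have known intensity, bounded short-range correlations, and a Cox
component whose density has a finite negative moment of order $N$. The
comparison is with all estimators that are unbiased for every stationary
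process of that intensity. In a survey of fixed shape and growing volume $v$,
the reduction is at most a factor of order $v^{\lfloor (N-1)/2\rfloor}$. This
order is attained, on signed kernels, for every such process with a nonzero
two-point function, however weak. Thus the conjectured near-optimality under
weak correlations holds uniformly in the survey and the kernel for $N=2$, but
for no $N\ge3$. When the kernel spans a small fixed fraction of the survey, a
border corrected estimator, which uses no knowledge of the correlations, is
within a factor $O(v)$ of the optimum. For $N\ge3$ no single unbiased
estimator can guarantee a smaller order.
\end{abstract}

\section{Introduction}

The accuracy of a correlation function measured from a finite catalog depends
on how the boundary of the survey is treated. For galaxies the standard
treatment is the estimator of Landy and Szalay \cite{ls93}, extended to $N$
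points by Szapudi and Szalay \cite{ss98}. In terms of the data $D$ and a
random catalog $R$ it reads $\tw_N=(D-R)^N/R^N$. Szapudi and Szalay
\cite{ss99} calculated its variance for Poisson and binomial processes, and
found that only the shot noise of the $N$-tuples remains. They argued that
$\tw_N$ is close to optimal in these cases, and conjectured that the same is
approximately true for many correlated processes. We ask how large the gap to
the optimum can be.

For $N=2$, Stein \cite{st93} and Stein, Quashnock and Loh \cite{sql00} proved
that a related estimator of Ripley's $K$ function is asymptotically optimal
at the Poisson process, within a class built from sums over points and pairs.
For clustered catalogs, improvements on $\tw_2$ were found numerically in
\cite{vm13}. Szapudi \cite{sz00} derived the covariance of $\tw_N$ for a
general process. His formula for $N=3$ contains the term responsible for the
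effect studied here, but it is not compared there with a lower bound.

The closest earlier work concerns the bispectrum. Creminelli et al.\
\cite{cr06} found that a cubic estimator on a masked or unevenly observed sky
needs a linear correction. Donzelli et al.\ \cite{do12} identified the
correction with Wick ordering, which minimizes the variance among cubic
polynomials with a given leading term in a Gaussian field. Philcox
\cite{ph21} derived the corresponding estimator for galaxy surveys from an
Edgeworth expansion, and found in \cite{ph23} that the correction matters for
configurations involving the largest scales. The idea of Wick ordering and
the role of squeezed configurations are taken from this literature. To our
knowledge it gives neither a bound on all unbiased estimators for a
correlated point process, nor the order of the worst possible loss.

We call the variance of an estimator, divided by the smallest variance of any
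unbiased estimator, its \emph{loss}. The intensity is known, the random
catalog is infinitely dense, and the process is \emph{regular}: it has
short-range correlations and a Cox component, in the sense defined below. For
such processes we find the smallest variance up to factors that depend on
neither the survey nor the kernel, and that tend to one for weak correlations
(Theorem 1). It follows that the loss of $\tw_N$ in a survey of volume $v$ is
$O(v^p)$, where
\begin{equation}
  p=\left\lfloor\frac{N-1}{2}\right\rfloor
\end{equation}
(Theorem 2). Whenever the two-point function is not identically zero, and
whatever the shape of the survey, there are signed kernels for which this
order is attained (Theorem 3). The estimator that gains the factor $v^p$ uses
the elementary border correction \cite{ri88}, which discards tuples based
near the edge. Finally, for $N\ge3$ and kernels small compared with the
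survey, the best loss that one unbiased estimator can guarantee for all
regular processes is of order $v$, and border correction attains it
(Theorem 4). In this sense $\tw_N$ has the best possible order for $N\le4$,
but not for $N\ge5$.

Section 2 contains the theorems and their proofs. Section 3 discusses their
meaning for the conjecture, and their limitations. Section 4 is a summary.

\section{Variance of Unbiased $N$-point Estimators in Correlated Point
Processes}

Let $D$ be a simple stationary point process in $\R^d$, observed in a bounded
open set $W$ of volume $v$. We choose the unit of length so that the
intensity is one, and fix $N\ge2$. Ensemble averages are denoted by
$\avg{\cdot}$. A \emph{kernel} is a bounded Borel function on $W^k$, extended
by zero. We write $\|\cdot\|$ for its $L^2$ norm and ${\rm Sym}$ for the
average over permutations of its arguments. It has \emph{diameter} at most
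$r$ if it vanishes on tuples of larger diameter. Put
\begin{equation}
  J(f)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}
       \sum_{x_I}\int f(x_1,\dots,x_k)\,dx_{I^c},
\end{equation}
where $x_I$ runs over ordered tuples of distinct points of $D$, and $J(f)=f$
for $k=0$. Throughout, $\Phi$ is a symmetric kernel on $W^N$, not zero almost
everywhere, which takes equal values on tuples that are translates of each
other. For an infinitely dense random catalog, the estimator $\tw_N$ of
\cite{ss99} is $J(\Phi)$ divided by a constant. We omit the constant, since
it cancels from all our comparisons.

The average over translations is
\begin{equation}
  Af(x)=\frac1{\gamma(x)}\int f(x+z)\,dz,\qquad
  \gamma(x)=|\{z:\ x+z\in W^k\}|,\qquad x\in W^k,
\end{equation}
where $z\in\R^d$ is added to every point of $x$. The operator $A$ is
symmetric and idempotent, so it is the orthogonal projection of $L^2(W^k)$
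onto the translation invariant functions. Fubini's theorem gives
\begin{equation}
  \int Af\,d\mu=\int f\,d\mu
  \label{eq:inv}
\end{equation}
for every locally finite translation invariant signed measure $\mu$.

Let $\mathcal S$ be the class of simple stationary processes of unit
intensity whose counts in bounded sets have all moments. An \emph{estimator}
is any measurable function $T$ of $D\cap W$. It is \emph{unbiased} if, for
every process in $\mathcal S$, it is integrable and has the same mean as
$J(\Phi)$. By Eq.~\ref{eq:inv}, $J(t)$ is unbiased whenever $At=\Phi$. For a
given process define
\begin{equation}
  V=\inf\{\Var T:\ T\mbox{ unbiased}\},\qquad \cL(T)=\Var T/V .
\end{equation}
The second quantity is the loss. An estimator approaching the infimum may
depend on the process.

We call a process in $\mathcal S$ \emph{regular} if it satisfies two
conditions.
\begin{enumerate}
\item[(i)] Its connected correlation functions (factorial cumulant densities)
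$\xi_m$ exist, and for all $m\ge2$ and $0\le j<m$,
\begin{equation}
  M_{m,j}=\sup_{x_{j+1},\dots,x_m}\int_{\R^{dj}}
     |\xi_m(x_1,\dots,x_m)|\,dx_1\cdots dx_j<\infty .
  \label{eq:M}
\end{equation}
\item[(ii)] It is the superposition of a Cox process, with a stationary
density $\Lambda$ such that $\avg{\Lambda(0)^{-N}}<\infty$, and an
independent stationary process, which may be empty.
\end{enumerate}
The strength of the correlations is measured by
\begin{equation}
  \alpha=\max_{j<m\le2N}M_{m,j},\qquad
  \beta=\avg{\Lambda(0)^{-N}}^{-1}\le1 .
\end{equation}
Weak correlation means $\alpha\to0$ and $\beta\to1$. Examples are given in
Section 3.

The correlation function of the fluctuations, $w_k$, is the sum of
$\prod_{B\in\pi}\xi_{|B|}(x_B)$ over the partitions $\pi$ of $\{1,\dots,k\}$
into blocks of size at least two. Thus $w_0=1$, $w_1=0$, and
$\avg{J(f)}=\int fw_k$. For a symmetric kernel $t$ on $W^N$ define the
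contractions
\begin{equation}
  t_k(x)={N\choose k}\int t(x,y)\,w_{N-k}(y)\,dy,\qquad
  x\in W^k,\quad 0\le k\le N .
\end{equation}
Constants written $C_N$ depend only on $N$.

\begin{theorem}
There is a number $\kappa=1+C_N(\alpha+\alpha^N)$ such that, for every
regular process, every $W$ and $\Phi$, and every symmetric kernel $t$ on
$W^N$,
\begin{align}
  \beta\sum_{k=1}^N k!\,\|t_k\|^2&\le\Var J(t)
     \le\kappa\sum_{k=1}^N k!\,\|t_k\|^2, \label{eq:varJ}\\
  \beta\sum_{k=2}^N k!\,\|A\Phi_k\|^2&\le V
     \le\kappa\sum_{k=2}^N k!\,\|A\Phi_k\|^2. \label{eq:V}
\end{align}
\end{theorem}

{\it Proof.} We need three lemmas. The first uses Wick (Appell) polynomials
and the standard generating function argument for their covariances; compare
\cite{gs86}. Let $\check w_k$ be $w_k$ with every $\xi_m$ replaced by
$-\xi_m$. For a symmetric kernel $f$ on $W^k$ put
\begin{equation}
  H(f)=\sum_{j=0}^k{k\choose j}
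     J\Big(\int f(\,\cdot\,,y)\,\check w_{k-j}(y)\,dy\Big).
\end{equation}

\begin{lemma}
We have $J(t)=\sum_{k=0}^N H(t_k)$. If $f_k$ is a symmetric kernel on $W^k$
for $k=1,\dots,N$, then
$\Var\sum_kH(f_k)\le\kappa\sum_k k!\,\|f_k\|^2$.
\end{lemma}

{\it Proof.} For a kernel $f$ on $W$ we have, as formal power series,
\[
  \mathcal E(f)=\sum_k\frac{J(f^{\otimes k})}{k!}
     =e^{-\int f}\prod_{x\in D}(1+f(x)),\qquad
  \avg{\mathcal E(f)}=e^{K(f)},
\]
where $K(f)=\sum_{m\ge2}\int\xi_mf^{\otimes m}/m!$. The generating function
of the $H(f^{\otimes k})$ is $\mathcal H(f)=\mathcal E(f)e^{-K(f)}$. This
gives the first claim for tensor powers, and $\avg{H(f^{\otimes k})}=0$ for
$k\ge1$. Since
$\mathcal E(f)\mathcal E(f')=e^{\int ff'}\mathcal E(f+f'+ff')$,
\begin{equation}
  \avg{\mathcal H(f)\mathcal H(f')}
   =\exp\Big\{\int ff'+K(f+f'+ff')-K(f)-K(f')\Big\}.
  \label{eq:gen}
\end{equation}
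The identities obtained by comparing coefficients extend to all symmetric
kernels. Indeed, they compare integrals against finite signed measures, and
the symmetrization of such a measure is determined by the integrals of tensor
powers.

Apart from $\int ff'$, each term in the exponent of Eq.~\ref{eq:gen} is a
multiple of a bilinear form
\[
  (G,G')\mapsto\int\xi_m(x,y,z)\,G(x,z)\,G'(y,z)\,dx\,dy\,dz ,
\]
evaluated at tensor powers of $f$ and $f'$. Here $x,y,z$ consist of $i,j,l$
points, $m=i+j+l$, and the subtraction leaves only $i+l\ge1$ and $j+l\ge1$.
Hence $i,j<m$, and by Cauchy--Schwarz the form has norm at most
$(M_{m,i}M_{m,j})^{1/2}$ on $L^2\times L^2$. This is at most $\alpha$ for the
orders $m\le2N$ that occur. Expand the exponential. For $1\le k,k'\le N$, the
average $\avg{H(f_k)H(f_{k'})}$ equals $\delta_{kk'}k!\,\|f_k\|^2$ plus a
bounded number of tensor products of such forms and inner products. Each
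product contains between $1$ and $N$ forms, and norms multiply under tensor
products. The remainder is therefore at most
$C_N(\alpha+\alpha^N)\|f_k\|\,\|f_{k'}\|$. \done

For an estimator $T$ and $x=(x_1,\dots,x_k)$ put
\[
  \Delta_xT=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,T(D\cup x_I),\qquad
  T^{(k)}(x)=\frac1{k!}\avg{\Delta_xT}.
\]
These vanish unless $x\in W^k$. Adding a point $x_1$ to $D$ increases $J(t)$
by $NJ(t(x_1,\cdot))$, and therefore
\begin{equation}
  J(t)^{(k)}=t_k .
  \label{eq:Jk}
\end{equation}

\begin{lemma}
If $T$ has finite variance and $\Delta_xT$ is integrable for almost every
$x\in W^k$, $k\le N$, then
$\Var T\ge\beta\sum_{k=1}^Nk!\,\|T^{(k)}\|^2$.
\end{lemma}

{\it Proof.} For a square integrable function $T$ of a Poisson process with
intensity measure $\mu$, the Fock space identity \cite[Theorem 1.1]{lp11}
states that
$\Var T=\sum_{k\ge1}\frac1{k!}\int\avg{\Delta_xT}^2\mu^k(dx)$.
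Apply it conditionally on $\Lambda$ and on the second component in (ii). If
$G_k(x)$ is the conditional mean of $\Delta_xT$, we obtain
\[
  \Var T\ge\sum_{k=1}^N\frac1{k!}\int
     \Big\langle G_k(x)^2\prod_i\Lambda(x_i)\Big\rangle\,dx .
\]
By H\"older's inequality,
$\avg{\prod_{i\le k}\Lambda(x_i)^{-1}}\le\beta^{-k/N}\le\beta^{-1}$. By
Cauchy--Schwarz the integrand is then at least $\beta\avg{G_k(x)}^2$. \done

\begin{lemma}
Let $U$ be an estimator with mean zero for every process in $\mathcal S$.
Then for every $D$ in $\mathcal S$ the functions $U^{(k)}$ are defined almost
everywhere, and
\begin{equation}
  AU^{(k)}=0\quad(k\ge2),\qquad \int U^{(1)}=-U(\emptyset).
\end{equation}
\end{lemma}

{\it Proof.} Consider a simple stationary process with all moments and
intensity $\lambda\ge1$. Keeping it with probability $1/\lambda$, and taking
the empty configuration otherwise, gives a process in $\mathcal S$. Hence for
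the original process $U$ is integrable, with mean $(1-\lambda)U(\emptyset)$.

Fix distinct points $x_1,\dots,x_k\in W$ and a number $s>2\,{\rm diam}\,W$.
Let $\zeta$ be uniform in $Z=[-s/2,s/2)^d$ and independent of $D$. The
process $D\cup(x_I+\zeta+s\mathbb Z^d)$ is simple and stationary, with
intensity $1+|I|s^{-d}$. Of the added copies of $x_I$, only $x_I+\zeta$ can
meet $W$. Thus
\[
  \int_Z\avg{U(D\cup(x_I+z))}dz=-|I|\,U(\emptyset),
\]
with absolute convergence. The alternating sum of $|I|$ over all subsets is
$\delta_{k1}$, so $k!\int U^{(k)}(x+z)\,dz=-\delta_{k1}U(\emptyset)$. \done

We now prove the theorem. Eq.~\ref{eq:varJ} follows from Lemmas 1 and 2 and
Eq.~\ref{eq:Jk}. If $T$ is unbiased with finite variance, Lemma 3 applied to
$T-J(\Phi)$ gives $AT^{(k)}=A\Phi_k$ for $2\le k\le N$. Hence
$\|T^{(k)}\|\ge\|A\Phi_k\|$, and Lemma 2 gives the lower bound on $V$. For
the upper bound take
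\begin{equation}
  T^*=\Phi_0+\sum_{k=2}^NH(A\Phi_k)
     =J(\Phi)-J(\Phi_1)-\sum_{k=2}^NH(\Phi_k-A\Phi_k).
  \label{eq:star}
\end{equation}
For any process in $\mathcal S$, the mean of $J(\Phi_1)$ is zero, and the
mean of $H(f)$ is the integral of $f$ against a translation invariant signed
measure. By Eq.~\ref{eq:inv}, $T^*$ is unbiased. Lemma 1 bounds its
variance. \done

The excess variance of $J(\Phi)$ thus comes from $\Phi_1$, and from the parts
of the other contractions that the boundary prevents from being translation
invariant. Their size is limited as follows.

\begin{theorem}
Let $\Phi$ have diameter at most $r$, and let $\omega$ be the smaller of $v$
and the volume of a ball of radius $r$. For every regular process,
\begin{equation}
  \cL(J(\Phi))\le\frac\kappa\beta
     \Big(1+C_N\sum_{i=1}^p(\alpha^2\omega)^i\Big).
\end{equation}
For $N=2$ the sum is empty.
\end{theorem}

{\it Proof.} For any Borel set $Y\subset\R^d$,
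\begin{equation}
  \int_{Y^m}\xi_m^2\le M_{m,0}M_{m,m-1}|Y|\le\alpha^2|Y|
  \qquad(m\le2N).
  \label{eq:L2}
\end{equation}
Let $1\le k<N$. In the definition of $\Phi_k(x)$ the integration points lie
in $W$ and within distance $r$ of $x_1$, hence in a set of volume at most
$\omega$. Each term of $w_{N-k}$ is a product of between $1$ and $p$
connected functions. Cauchy--Schwarz gives
$\|\Phi_k\|^2\le C_N\|\Phi\|^2\sum_{i=1}^p(\alpha^2\omega)^i$. Since
$\Phi_N=A\Phi_N=\Phi$, the claim follows from Theorem 1. \done

Next we show that the exponent is sharp. Let $W_1$ be any bounded open set of
unit volume. A \emph{growing survey} is $W=LW_1$ with $v=L^d\to\infty$. The
positive constants $c,C$ may depend on everything except $L$.

The example will also cover the binomial version of the estimator in
\cite{ss99}, in which the intensity is estimated from the number $n$ of
observed points. Let $\Pi$ be the orthogonal projection that subtracts the
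mean over $W$ in each variable in turn, and put
\begin{equation}
  J_{\rm b}(t)=\frac{v^N}{(n)_N}\,J(\Pi t),\qquad
  (n)_N=n(n-1)\cdots(n-N+1),
\end{equation}
with $J_{\rm b}(t)=0$ for $n<N$. Here $J(\Pi t)$ is simply the sum of $\Pi t$
over the $N$-tuples of distinct data points. Expanding $\Pi$ shows that
$J_{\rm b}(\Phi)$ is the binomial estimator, up to the same constant as
before.

\begin{theorem}
Fix $N\ge3$, a growing survey, $\epsilon>0$, and a bounded Borel set
$E\subset\R^d$. For large $L$ there are uniformly bounded symmetric kernels
$t$ and $\Phi=At$, of diameter at most $\epsilon L$, with the following
property. For every regular process with $a=\int_E\xi_2(0,z)\,dz\neq0$, and
all sufficiently large $L$,
\begin{equation}
  \Var J(\Phi)\ge c\,v^N,\qquad \Var J(t)\le C\,v^{N-p}.
  \label{eq:gap}
\end{equation}
In particular the loss of $J(\Phi)$ is of exact order $v^p$. The same two
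bounds hold for the mean squared errors of $J_{\rm b}(\Phi)$ and
$J_{\rm b}(t)$ as estimators of $\avg{J(\Phi)}$.
\end{theorem}

{\it Proof.} We begin with a rule for counting powers of $v$.

\begin{lemma}
Let the variables of a kernel $f$ be divided into $g$ groups. Suppose that
$|f|\le C$, and that $f$ vanishes unless every group has diameter at most
$C$. Let $\pi$ be a family of disjoint blocks of variables, each of size at
least two, and put
\[
  G=\int f\prod_{B\in\pi}\xi_{|B|}(x_B)\,dx_B ,
\]
a function of the remaining, free, variables. If exactly $j$ groups are
unions of blocks, then $\|G\|^2=O(v^{g+j})$. If the groups and blocks form a
connected hypergraph, then $\int|G|=O(v)$. Both bounds remain true with
$\Pi\xi_m$ in place of $\xi_m$.
\end{lemma}

{\it Proof.} Bound $|f|$ by a constant times the indicators that the groups
have bounded diameter, and take absolute values. Call the groups and blocks
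edges. Each edge now carries a function whose integral over any proper subset
of its variables, including the empty subset, is uniformly bounded. The bound
on $|G|$ factors over the connected components.

In one component, hold a nonempty set of variables fixed. List the edges so
that each contains a fixed variable or meets an earlier edge. Go through the
list backwards, and at each edge integrate the unfixed variables that occur
there for the first time. They form a proper subset of the edge, so each step
costs a constant. Fixing a single variable shows that the factor $G'$ of this
component has $\int G'=O(v)$. Fixing all the free variables, if there are
any, shows that $G'=O(1)$. Hence $\|G'\|^2$ is $O(v)$ if the component has a
free variable, and $O(v^2)$ otherwise. A component without free variables
either contains at least two groups, or has a single group which is a union
of blocks. Multiplying the factors proves the bounds.

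It remains to check that $\Pi\xi_m$ has the property used, on $W^m$. It is a
signed sum of averages of $\xi_m$ over sets $I$ of variables. Integrate the
absolute value of one such average over a proper subset $I'$. The result is
$O(v^{-|I\setminus I'|})$ if $I\cup I'$ omits a variable. Otherwise it is
$O(v^{1-|I\setminus I'|})$, and $I\setminus I'$ is nonempty. In both cases it
is bounded. \done

{\it The kernels.} Put $q=N-2p\in\{1,2\}$ and $g=p+q=N-p$. The groups will be
$q$ single points $x_1,\dots,x_q$ and $p$ close pairs $(y_i,z_i)$.

Let $W_1^-$ be the set of points of $W_1$ at distance at least $2\tau$ from
its complement. Choose $\tau<\epsilon/4$ so small that
\begin{equation}
  2^p\big(|W_1^-|^{-1}-1\big)<3^{-p},
  \label{eq:tau}
\end{equation}
and put $W^-=LW_1^-$. Let $\psi$ be a continuous radial probability density,
supported in the unit ball and positive at the origin, and let
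$\psi_s(u)=s^{-d}\psi(u/s)$. Choose $x^*\in W_1$ so close to a supporting
hyperplane of $W_1$ that $\int_{W_1}\psi_\tau(u-x^*)\,du\le2/3$. Then choose
$s<\tau$ such that the ball of radius $3s$ about $x^*$ lies in $W_1$. The
function $\chi=\psi_s-\psi_\tau$ satisfies
\begin{equation}
  \int\chi=0,\qquad\int|\chi|\le2,\qquad
  \int_{W_1}\chi(u-x^*)\,du\ge\tfrac13 .
  \label{eq:chi}
\end{equation}
Let $\sigma(x)=1$ for $q=1$, and $\sigma(x)=\psi_s(x_2-x_1)$ for $q=2$.
Define
\begin{gather}
  F(x,y,z)=\sigma(x/L)\prod_{i=1}^p
     \chi\Big(\frac{y_i-x_1}{L}\Big)1_E(z_i-y_i),\nonumber\\
  \tilde t=\frac{v}{|W^-|}\,1_{W^-}(x_1)\,F,\qquad
  \tilde\Phi=A\tilde t=\frac{vF}{\gamma}\ \mbox{ on }W^N,
\end{gather}
and $t=\Sym\tilde t$, $\Phi=\Sym\tilde\Phi$. For large $L$, all points of a
tuple in the support of $F$ are at distance less than $2\tau L$ from $x_1$.
Hence $\tilde t$ vanishes outside $W^N$, and $\gamma\ge|W^-|$ on the support
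of $F$. Both kernels are therefore uniformly bounded.

The contraction $t_k$ is the sum of the symmetrized functions $G$ of Lemma 4,
with $f=\tilde t$, over all $\pi$ that leave $k$ variables free. The same
holds for $\Phi_k$ with $f=\tilde\Phi$. A group is a union of blocks exactly
when it is one of the pairs and belongs to $\pi$.

{\it The variance of $J(t)$.} For $x_1\in W^-$,
\begin{equation}
  \int_{W^2}\chi\Big(\frac{y-x_1}{L}\Big)1_E(z-y)\,\xi_2(y,z)\,dy\,dz
     =a\,v\int\chi=0 .
  \label{eq:zero}
\end{equation}
Thus every term with $j>0$ vanishes. Lemma 4 gives $\|t_k\|^2=O(v^g)$ for
$0\le k\le N$, and Eq.~\ref{eq:varJ} gives the second bound of
Eq.~\ref{eq:gap}.

{\it The variance of $J(\Phi)$.} Among the terms of $\Phi_q$ exactly one has
$j=p$, namely the term $G_*$ whose blocks are the $p$ pairs. The others have
squared norm $O(v^{g+p-1})=O(v^{N-1})$. Let $\gamma_1$ be the function
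$\gamma$ of $W_1$. It is continuous, because translations are continuous in
$L^1$. Substitute $y_i=Lu_i$ and $z_i=Lu_i+\zeta_i$, with $\zeta_i\in E$. By
dominated convergence, $v^{-p}G_*(Lx)$ tends boundedly on $W_1^q$ to
$a^ph(x)$, where
\[
  h(x)=\sigma(x)\int_{W_1^p}
       \frac{\prod_i\chi(u_i-x_1)}{\gamma_1(x,u)}\,du .
\]
Consequently $v^{-N}\|\Phi_q\|^2\to a^{2p}\|\Sym h\|^2$. The function $h$ is
continuous, and $|W_1^-|\le\gamma_1\le1$ wherever the integrand contributes.
By Eqs.~\ref{eq:tau} and \ref{eq:chi}, $h$ is positive at
$(x^*,\dots,x^*)$. Thus $\Sym h\ne0$, and Eq.~\ref{eq:varJ} gives the first
bound of Eq.~\ref{eq:gap}. Since $J(t)$ is unbiased, the loss of $J(\Phi)$ is
at least $cv^p$. Theorem 2 gives the matching upper bound.

{\it The binomial version.} The projection $\Pi$ is a product of symmetric
operators acting on single variables. Hence $(\Pi t)_k$ is obtained from the
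expression for $t_k$ by replacing every $\xi_m$ with $\Pi\xi_m$, and then
applying $\Pi$ in the free variables. We have
$|\Pi\xi_2-\xi_2|\le3\alpha/v$ on $W^2$. The integral in Eq.~\ref{eq:zero}
thus becomes a bounded function of $x_1$. Integrating first over the pairs
that belong to $\pi$, and applying Lemma 4 to the remaining groups, gives
$\|(\Pi t)_k\|^2=O(v^g)$ for $0\le k\le N$. So
$\avg{J(\Pi t)^2}=O(v^g)$.

The limit of $G_*$ is unaffected by the replacement, so
$v^{-N}\|(\Pi\Phi)_q\|^2\to a^{2p}\|\Pi\,\Sym h\|^2$. This limit is positive.
For $q=1$, Fubini's theorem gives $\int h=(\int\chi)^p=0$, whence $\Pi h=h$.
For $q=2$, suppose that $\Pi\,\Sym h=0$. Then
$\Sym h(x_1,x_2)=f(x_1)+f(x_2)$ for a continuous $f$. The left side vanishes
when $|x_1-x_2|>s$. Applying this to the three points $x^*$ and $x^*\pm2se$,
with $e$ a unit vector, gives $f(x^*)=0$. This contradicts $h(x^*,x^*)>0$.
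Hence $\Var J(\Pi\Phi)\ge cv^N$.

Finally, by Eq.~\ref{eq:M} every cumulant of $n$ is $O(v)$, so
$\avg{(n-v)^{4N}}=O(v^{2N})$. The event $\Omega=\{|n-v|>v/2\}$ therefore
satisfies $\avg{(n+v)^{2N}1_\Omega}=O(1)$. For either kernel, both
$J_{\rm b}(\cdot)$ and $J(\Pi\,\cdot)$ are bounded by $C(n+v)^N$, so $\Omega$
contributes $O(1)$ to their second moments. Outside $\Omega$ the factor
$v^N/(n)_N$ lies between two positive constants. It follows that
$\avg{J_{\rm b}(t)^2}=O(v^g)$ and $\avg{J_{\rm b}(\Phi)^2}\ge cv^N$. The
estimated quantity is $t_0$, and $t_0^2=O(v^g)$, so the same bounds hold for
the mean squared errors. \done

The estimator $T^*$ uses the true correlations, and the kernel $t$ of
Theorem 3 was built for one particular $\Phi$. We now ask what can be
guaranteed for an arbitrary $\Phi$ without knowing the correlations. Let
$\Phi$ have diameter at most $r$. From now on $W^-$ denotes the set of points
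of $W$ at distance greater than $r$ from its complement, and we assume
$|W^-|>0$. The \emph{border kernel} is
\begin{equation}
  t^\circ(x)=\frac{F(x)}{N}\sum_{i=1}^Nb(x_i),\qquad
  F(x)=\int\Phi(x+z)\,dz,\qquad b=\frac{1_{W^-}}{|W^-|}.
\end{equation}
It vanishes outside $W^N$ and satisfies $At^\circ=\Phi$, so $J(t^\circ)$ is
unbiased.

\begin{theorem}
{\rm (a)} For every such $\Phi$ and every regular process,
\begin{equation}
  \cL(J(t^\circ))\le C_N\,\frac{\kappa}{\beta}\,\frac{v}{|W^-|}\,
     (1+\alpha^2v).
\end{equation}
{\rm (b)} Fix $N\ge3$, a growing survey and $\epsilon>0$. Take two regular
processes whose functions $w_{N-1}$ differ on a set of positive measure. For
large $L$ there is a kernel $\Phi$ with values in $\{0,1\}$, of diameter at
most $\epsilon L$, such that every unbiased estimator has loss at least $cv$
for one of the two processes.
\end{theorem}

{\it Proof.} (a) For $1\le k\le N$ put
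\[
  F_k(x)=\int F(x,y)\,w_{N-k}(y)\,dy,\qquad b_k(x)=b(x_1)F_k(x),
\]
the integral being over all of space. The function $F_k$ is translation
invariant, and $b_k$ vanishes outside $W^k$. Since $w_{N-k}$ is translation
invariant, ${N\choose k}F_k(x)=\int\Phi_k(x+z)\,dz$. Integrating first over
the common translation, and using $\gamma\le v$, we get
\[
  \|A\Phi_k\|^2={N\choose k}^2\int_{\gamma>0}
      \frac{F_k(0,x')^2}{\gamma(0,x')}\,dx'
  \ge\frac1v\int F_k(0,x')^2\,dx'
  =\frac{|W^-|}{v}\,\|b_k\|^2 .
\]
By Theorem 1 it is therefore enough to prove that
\begin{equation}
  \sum_{k=1}^N\|t^\circ_k\|^2\le C_N(1+\alpha^2v)\sum_{k=2}^N\|b_k\|^2 .
  \label{eq:border}
\end{equation}
For any set $I$ of variables and any $i\in I$, separating the block that
contains $i$ gives
\begin{equation}
  w_{|I|}(x_I)=\sum_{i\in B\subset I,\ |B|\ge2}
     \xi_{|B|}(x_B)\,w_{|I|-|B|}(x_{I\setminus B}).
  \label{eq:rec}
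\end{equation}
The contraction $t_k^\circ$ is a linear combination, with coefficients
bounded by $C_N$, of the functions
$\int F\,b(x_i)\,w_{N-k}(x_I)\,dx_I$ with $|I|=N-k$. If $i\notin I$, this
function is $b_k$ up to the order of the variables. If $i\in I$, apply
Eq.~\ref{eq:rec} and integrate over $x_{I\setminus B}$ first. Each resulting
term is the integral of $b_{k+|B|}$ against a single $\xi_{|B|}$. By
Eq.~\ref{eq:L2} its squared norm is at most $\alpha^2v\|b_{k+|B|}\|^2$.
Applying Eq.~\ref{eq:rec} to the definition of $b_1$, with any choice of $i$,
gives in the same way
$\|b_1\|^2\le C_N\alpha^2v\sum_{k\ge3}\|b_k\|^2$. This proves
Eq.~\ref{eq:border}.

(b) Choose a symmetric, translation invariant set $\mathcal C$ of
$(N-1)$-tuples of bounded diameter, of positive measure, on which the
difference of the two functions $w_{N-1}$ has a fixed strict sign. Then
\[
  a=\int1_{\mathcal C}(0,y)\,w_{N-1}(0,y)\,dy
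\]
takes different values for the two processes. Fix $\tau<\epsilon/2$ so small
that the set $\{(x,y)\in W_1^2:\tau/2\le|x-y|\le\tau\}$ has measure $\nu>0$.
Let $\tilde\Phi$ be the indicator that $(x_2,\dots,x_N)\in\mathcal C$ and
that the distance of $x_1$ from their centroid lies in $[\tau L/2,\tau L]$.
Since $N\ge3$, for large $L$ at most one point of a tuple can play the role
of $x_1$. Thus $\Phi=N\,\Sym\tilde\Phi$ takes values in $\{0,1\}$.

Apply Lemma 4 with the two groups $\{x_1\}$ and $\{x_2,\dots,x_N\}$. If at
least two variables are free, neither group is a union of blocks. Hence
$\|\Phi_k\|^2=O(v^2)$ for $k\ge2$, and $V=O(v^2)$ for both processes. In
$\int\Phi_1$, the terms in which $x_1$ is free add up to $N(a\nu+o(1))v^2$,
by dominated convergence. In every other term a block joins the two groups,
and the contribution is $O(v)$. The values of $\int\Phi_1$ for the two
processes therefore differ by at least $cv^2$.

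Let $T$ be unbiased, with finite variance for both processes, since otherwise
there is nothing to prove. By Lemma 3 with $U=T-J(\Phi)$,
\[
  \int T^{(1)}=\int\Phi_1-U(\emptyset),
\]
and the last term is the same for both processes. For one of them, therefore,
$|\int T^{(1)}|\ge cv^2$, and so $\|T^{(1)}\|^2\ge cv^3$. Lemma 2 gives
$\Var T\ge cv^3$ for that process. \done

\section{Discussions}

Regular processes include log Gaussian Cox processes with bounded integrable
covariance. They also include a Poisson background superposed with an
independent stationary process satisfying Eq.~\ref{eq:M}. For an example with
arbitrarily weak correlations, let $\delta$ be the centered indicator of a
Boolean model of unit balls, with volume fraction below $1/2$. Take the Cox
process with $\Lambda=1+\eta\delta$ and $0<\eta<1$. Its $\xi_m$ are the joint
cumulants of $\Lambda$, which are $O(\eta^m)$ and vanish on tuples of
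diameter above $2m$. Hence $\alpha\to0$ and $\beta\to1$ as $\eta\to0$. Each
$w_k=\eta^k\avg{\prod_i\delta(x_i)}$, $k\ge2$, is continuous and positive on
the diagonal. Theorem 3 thus applies for every $\eta$, and so does
Theorem 4(b) with the Poisson process as the second process.

The conjecture of \cite{ss99} was stated informally, and the theorems show
which readings of it are correct for regular processes. By Theorem 2, the
loss tends to one in the weak correlation limit, uniformly over surveys and
kernels of a given diameter. For $N=2$ no restriction on the diameter is
needed. For $N\ge3$ some restriction is necessary: at any fixed nonzero level
of two-point correlation, the worst loss grows without bound with the survey.

The reason is visible in Eq.~\ref{eq:zero}. A close pair has a nonzero mean
weight, so it acts as a constant multiplying a statistic of the other points.
In the interior of the survey the positions of the pair can be made to
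cancel. Near the edge the cancellation is incomplete, and up to $p$ pairs
each contribute a factor $v$ to the variance. Border correction restores the
cancellation, whatever the value of $\xi_2$. Estimating the intensity from
the catalog does not restore it, as the binomial part of Theorem 3 shows.

The kernels of Theorem 3 change sign. They measure a large scale modulation
of small scale clustering, and are rotation invariant when $W_1$ is a ball
and $E$ is a shell centered at the origin. For ordinary bins, with values
$0$ and $1$, we have proved less. Take the second process in Theorem 4(b) to
be Poisson, where $\kappa=\beta=1$ and $J(\Phi)$ has loss one. It follows
that $\tw_N$ loses at least a factor $cv$ on such a bin whenever
$w_{N-1}\not\equiv0$. This is the sharp order for $N=3$ and $N=4$. We have
not determined the order for ordinary bins when $N\ge5$.

If a model for the correlations is available, Eq.~\ref{eq:star} is the
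natural replacement for $\tw_N$. Its loss is at most $\kappa/\beta$ when the
model is correct, and it remains unbiased when the model is wrong. For $N=3$
it reduces to $J(\Phi)-J(\Phi_1)$, the analog of the linear correction of
\cite{cr06}. Theorem 4(b) shows that exact unbiasedness makes some dependence
on a model unavoidable, if the loss is to be $o(v)$. It does not exclude
estimators that fit the model from the same catalog and accept a small bias.
Hard core processes, and correlations that are unbounded or not integrable,
are also outside our assumptions.

The proof of Lemma 3 used non-ergodic mixtures, but nothing changes if
unbiasedness is required only for the ergodic members of $\mathcal S$. To see
this, let $U$ have mean zero for all of these, and translate so that
$W\subset(0,\ell)^d$. Given any process in $\mathcal S$, fill the cubes of a
uniformly shifted grid of spacing $s>\ell$ with independent copies of it. The
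result is ergodic and belongs to $\mathcal S$. In each coordinate direction,
independently, the grid cuts $(0,\ell)$ with probability $\ell/s$, at a
uniform position. The mean of $U$ is thus a polynomial in $1/s$, whose
constant term is its mean for the given process. The polynomial vanishes for
all $s>\ell$, so this mean is zero as well.

\section{Summary}

For regular processes of known intensity, the smallest variance of an
unbiased $N$-point estimator is $\sum_{k\ge2}k!\,\|A\Phi_k\|^2$, up to
factors that are independent of the survey and tend to one for weak
correlations. If the two-point function does not vanish, the worst loss of
$\tw_N$ over all kernels in a growing survey is of exact order
$v^{\lfloor(N-1)/2\rfloor}$. The same gap separates its binomial version from
a border corrected one. For kernels spanning a small fixed fraction of the
survey, border correction guarantees a loss $O(v)$ at every order, and for
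$N\ge3$ no single unbiased estimator guarantees less. In terms of this worst
case growth, the estimators of Szapudi and Szalay cannot be improved for
$N\le4$, and can be improved by a power of the volume for every $N\ge5$.

\begin{thebibliography}{99}

\bibitem{cr06} Creminelli, P., Nicolis, A., Senatore, L., Tegmark, M. and
Zaldarriaga, M. (2006). Limits on non-Gaussianities from WMAP data.
{\it JCAP} 05, 004.

\bibitem{do12} Donzelli, S., Hansen, F. K., Liguori, M., Marinucci, D. and
Matarrese, S. (2012). On the linear term correction for needlets/wavelets
non-Gaussianity estimators. arXiv:1202.1478.

\bibitem{gs86} Giraitis, L. and Surgailis, D. (1986). Multivariate Appell
polynomials and the central limit theorem. In {\it Dependence in Probability
and Statistics}, Birkh\"auser, Boston.

\bibitem{ls93} Landy, S. D. and Szalay, A. S. (1993). Bias and variance of
angular correlation functions. {\it ApJ} 412, 64.

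\bibitem{lp11} Last, G. and Penrose, M. D. (2011). Poisson process Fock space
representation, chaos expansion and covariance inequalities.
{\it Probab. Theory Related Fields} 150, 663. arXiv:0909.3205.

\bibitem{ph21} Philcox, O. H. E. (2021). Cosmology without window functions:
II. Cubic estimators for the galaxy bispectrum. arXiv:2107.06287.

\bibitem{ph23} Philcox, O. H. E. (2023). Optimal estimation of the binned
mask-free power spectrum, bispectrum, and trispectrum on the full sky: scalar
edition. arXiv:2303.08828.

\bibitem{ri88} Ripley, B. D. (1988). {\it Statistical Inference for Spatial
Processes}. Cambridge University Press.

\bibitem{st93} Stein, M. L. (1993). Asymptotically optimal estimation for the
reduced second moment measure of point processes. {\it Biometrika} 80, 443.

\bibitem{sql00} Stein, M. L., Quashnock, J. M. and Loh, J. M. (2000).
Estimating the $K$ function of a point process with an application to
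cosmology. {\it Ann. Statist.} 28, 1503.

\bibitem{sz00} Szapudi, I. (2000). Cosmic statistics of statistics: $N$-point
correlations. arXiv:astro-ph/0008224.

\bibitem{ss98} Szapudi, I. and Szalay, A. S. (1998). A new class of
estimators for the $N$-point correlations. {\it ApJ} 494, L41.

\bibitem{ss99} Szapudi, I. and Szalay, A. S. (1999). The variance of a new
class of $N$-point correlation estimators in Poisson and binomial point
processes. arXiv:astro-ph/9903132.

\bibitem{vm13} Vargas-Maga\~na, M. et al. (2013). An optimized correlation
function estimator for galaxy surveys. arXiv:1211.6211.

\end{thebibliography}

\end{document}
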